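# Localization of a hidden random walk without a map: the exact sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk $\{X_k\}$ on the periodic grid $(\mathbb Z/L\mathbb Z)^m$ is observed through $Y_k=f_\star(X_k)+\epsilon_k$. The map $f_\star$ is unknown and arbitrary, except that its values are separated above the noise level. The steps have a known radial law of scale $a$ and variance $\varsigma^2$ per coordinate, subject to moment and support conditions. We assume $L^{1-m/4+\kappa}\le a\le L^{1-\kappa}$ for some $\kappa>0$, which allows a fixed step law when $m\ge5$. We prove that localization has a sharp threshold at
$$n_\star=2\pi^2\varsigma^2L^{m-2}/\alpha$$
observations, where $\alpha=1$ if $a\to\infty$, and $\alpha$ is the capacity per step of the range of the walk if $a$ is fixed. Below $n_\star$, no estimator of the distances between hidden positions asymptotically beats a constant. Above $n_\star$, a polynomial time estimator does. When $n/n_\star\to\infty$, the trajectory is recovered up to an isometry. At the threshold, only a polynomially small fraction of the sites has been visited.

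## 1 Introduction

In a hidden Markov model, a Markov chain $\{X_k\}$ is seen only through conditionally independent measurements $\{Y_k\}$. Dumont and Le Corff [5, 6] studied the case
$$Y_k=f_\star(X_k)+\epsilon_k,$$
where $\{X_k\}$ is an isotropic random walk and $f_\star$ is an unknown embedding. They showed that the law of the observations determines $f_\star$ up to an isometry, and built a consistent estimator under Sobolev regularity. Gassiat, Le Corff and Lehéricy [8] later obtained identifiability and consistency in translation models with unknown noise. These results concern a fixed model and a sample size tending to infinity.

The motivation of [5] is radio localization. A device records the signals of several antennas, and its positions must be found although the signal map has never been surveyed. This raises a quantitative question: how long must the device walk before it can be localized? We answer it on a periodic grid with $N$ sites, without any smoothness of $f_\star$. The only usable information is then the list of *loop closures*, the pairs of times at which the device occupies the same site.

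The closest earlier work is on block Markov chains. Sanders, Proutière and Yun [17] showed that, for a chain with finitely many clusters and bounded mixing time, consistent clustering needs $n\gg N$ steps, and that this suffices. Estimation of a spectral gap from return times is studied in [4]. For sparse graphs with independent edges, the Kesten–Stigum bound [12] is the detection threshold for two symmetric communities [14, 15, 16], and Eldan, Mikulincer and Pieters [7] studied geometric analogues. In our problem the mixing time diverges, most sites are never seen, and the graph of observed transitions may have short cycles everywhere. We know of no earlier sharp threshold in this setting.

The main result, Theorem 3.1, has a simple reading. Let $\tau$ be the relaxation time of the walk. Under the assumptions of Section 2, localization becomes possible exactly when a stretch of $\tau$ steps is crossed, on average, by one other such stretch. In the plane this gives $n_\star=2\pi^2\varsigma^2$, whatever the size of the domain within the admissible range. For a fixed step law in dimension $m\ge5$, closures come in clusters, and the threshold involves the capacity constant of Jain and Orey [11].

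The lower bound follows the reduction to a tree of [15] and the entropy contraction method of Gu and Polyanskiy [9]. It is sharp because the logarithmic Sobolev constant of the circle equals its spectral gap [18]. The main obstacle is that the observer also sees all the short loops. We show that they do not change the law of long displacements, through a conditional local limit theorem based on pivot moves like those of [13].

The estimator counts self-avoiding chains of crossings, in the spirit of [10, 14, 16], and is computed by a form of colour coding [1]. Its analysis replaces path counting by a one-step operator inequality, which involves the two variance parameters used in [3].

Section 2 gives the model, the assumptions and the estimator. Section 3 states the main theorem and deduces it from two propositions, proved in Section 4. Appendix A contains the basic random walk estimates.

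## 2 Model and definitions

Let $K=(\mathbb Z/L\mathbb Z)^m$ and $N=L^m$. We observe $Y_k=f_\star(X_k)+\epsilon_k\in\mathbb R^\ell$ for $1\le k\le n$. The $\epsilon_k$ are i.i.d. $\mathcal N(0,\sigma^2I_\ell)$ and independent of the walk. Limits are taken as $L\to\infty$, with $m$ and the function $q$ below fixed.

**H1** $\{X_k\}$ is a stationary random walk on $K$ with known step law $\mu(z)\propto q(|z|/a)$, $z\in\mathbb Z^m$. Here $a\ge1$, and $q\ge0$ is bounded and nonincreasing, with $q(2)>0$ and $\int_0^\infty r^{m+3}q(r)\,dr<\infty$.

**H2** The scale $a$ is fixed or tends to infinity, and $L^{1-m/4+\kappa}\le a\le L^{1-\kappa}$ for some $\kappa>0$.

**H3** $f_\star$ belongs to the class $\mathcal F$ of maps such that, for all $x\ne y$,
$$|f(x)-f(y)|\ge\Delta:=5\sigma\big(\sqrt\ell+2\sqrt{\log n}\big).$$

The covariance of $\mu$ is $\varsigma^2I_m$, with $\varsigma\asymp a$. Set $\tau=L^2/(2\pi^2\varsigma^2)$. By H2, both $1/\tau$ and $\tau^2/N$ are bounded by a negative power of $N$.

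If $a\to\infty$, set $\alpha=1$. If $a$ is fixed, then $m\ge5$, and we set
$$\alpha=\lim_{k\to\infty}k^{-1}\,\mathbb E\operatorname{cap}\{S_1,\dots,S_k\}.$$
Here $\{S_k\}$ is the walk on $\mathbb Z^m$, and $\operatorname{cap}(S)=\sum_{x\in S}\mathbb P_x(\text{no return to }S)$. Define
$$n_\star=\frac N{\alpha\tau}=\frac{2\pi^2\varsigma^2L^{m-2}}\alpha .$$

*Remark 2.1.* The lower bound on $a$ is natural: if $\tau^2\gg N$, the walk does not cross the domain in $N/\tau$ steps. The condition $q(2)>0$ allows Gaussian steps and finite range steps. It excludes the nearest neighbour walk, for which closures also reveal a parity. Unlike [5], we work on a domain without boundary.

Positions are identifiable only up to isometries, so we estimate
$$\Phi(x,y)=2\sum_{l=1}^m\cos\frac{2\pi(x_l-y_l)}L .$$
Note that $2m-\Phi$ is the squared chordal distance on the torus. For uniform $x$, $\Phi(x,y)$ has mean $0$ and variance $2m$. The minimax risk is
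$$\mathcal R_n=\inf_{\widehat\Phi}\sup_{f_\star\in\mathcal F}\frac1{2mn^2}\sum_{i,j=1}^n\mathbb E\big(\widehat\Phi_{ij}-\Phi(X_i,X_j)\big)^2 .$$
When $n/\tau\to\infty$, the constant estimator $0$ has risk $1+o(1)$.

Let $\mathcal P=\{(i,j):X_i=X_j\}$ be the pattern of closures. By Gaussian concentration, $\max_k|\epsilon_k|\le\Delta/5$ with probability at least $1-1/n$. On this event,
$$\mathcal P=\{(i,j):|Y_i-Y_j|<\Delta/2\}.\tag{1}$$

Let $Q$ be the transition matrix and $\hat\mu$ the characteristic function of $\mu$. For integer $\xi\in(-L/2,L/2]^m$, put $\phi_\xi(x)=e^{2\pi\mathrm i\langle\xi,x\rangle/L}$. Let $g_t(z)=\sum_{\xi\in\mathbb Z^m}e^{-t|\xi|^2+\mathrm i\langle\xi,z\rangle}$ be the heat kernel on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^m$. The letters $c,C$ denote positive constants.

**Lemma 2.2.** *Assume H1–2.*

(a) *$|\hat\mu(\omega)|\le\exp(-c\min(1,a^2|\omega|^2))$ on $[-\pi,\pi]^m$, and $\hat\mu(2\pi\xi/L)^\tau\to e^{-|\xi|^2}$ for fixed $\xi$.*

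(b) *$NQ^k(x,y)\le C(1+\tau/k)^{m/2}$ for $k\ge1$, and $|NQ^k(x,y)-1|\le Ce^{-ck/\tau}$ for $k\ge\tau$.*

(c) *$NQ^k(x,y)-g_{k/\tau}(2\pi(y-x)/L)\to0$ uniformly when $k/\tau$ stays in a compact subset of $(0,\infty)$.*

(d) *For fixed $k_0\ge1$, $\sum_{k_0\le k\le2\tau}k\max Q^k\le Ca^{-m}k_0^{-1/2}+o(1)$.*

Put $D=\lceil\tau\log^2N\rceil$. By (b), any family of at most $N$ portions of the trajectory, separated by $D$ steps, has density $1+o(1)$, uniformly, with respect to the product of its marginals. We call this *decoupling*.

Let $\Omega$ be the set of sites visited by a stationary walk at $k$ consecutive times. For $S\subset K$, put $\mathsf p_k(S)=\mathbb P(\Omega\cap S\ne\emptyset)\le k|S|/N$. This function is invariant under translations of $S$.

**Lemma 2.3.** *Assume H1–2. The constant $\alpha$ exists and is positive. If $k\to\infty$ and $k\le\tau$, then $N\mathsf p_k(\Omega)/k^2\to\alpha$ in $L^1$.*

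We now define the estimator, with parameters $\delta>0$ and integers $r<R$. Cut time into periods of length $b=\lfloor\delta\tau\rfloor$. Let $\Omega_s$ be the set of sites visited at the first $k=\lfloor(1-\delta)b\rfloor$ times of period $s$. Put
$$p=\mathbb E\,\mathsf p_k(\Omega),\qquad G(S,S')=\mathbf 1\{S\cap S'\ne\emptyset\}-p,\qquad w(s)=e^{-\delta|s|}\mathbf 1\{1\le|s|\le\delta^{-2}\}.$$
Group the periods into $R+4$ equal pieces, as long as possible, separated by at least $D$ steps.

Call $(i,j)$ admissible if $|i-j|\ge2D$ and $i,j\le n-b$. For such a pair, let $\Omega,\Omega'$ be the sets attached to the periods containing $i$ and $j$. Retain $R$ pieces at distance at least $D$ from both periods, and set
$$\widehat\Phi_{ij}=\frac{R^r}{p\,\theta^r(R)_r}\sum G(\Omega,\Omega_{s_1})\,w(t_1-s_1)\,G(\Omega_{t_1},\Omega_{s_2})\cdots w(t_r-s_r)\,G(\Omega_{t_r},\Omega').\tag{2}$$
In the sum, each pair $(s_l,t_l)$ lies within one retained piece, and distinct pairs lie in distinct pieces. Here $(R)_r=R!/(R-r)!$, and $\theta$ is the deterministic constant defined in (10). For other pairs, set $\widehat\Phi_{ij}=0$.

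The statistic (2) is a function of $\mathcal P$. Recursion over the set of pieces already used computes it in $2^Rn^{O(1)}$ operations. Running times count operations on the data. Constants such as $p$ and $\theta$, which depend only on $n$ and the known law of the walk, are regarded as given.

## 3 Main results

**Theorem 3.1.** *Assume H1–3 and $n/n_\star\to\beta\in(0,\infty]$.*

(i) *If $\beta<1$, then $\mathcal R_n\to1$. This remains true if the exact positions are disclosed at $o(n/\tau)$ deterministic times.*

(ii) *If $\beta>1$, then $\limsup\mathcal R_n<1$, and this is achieved by a polynomial time estimator.*

(iii) *$\mathcal R_n\to0$ if and only if $\beta=\infty$. In that case, points $\widehat X_i\in\mathbb T$ can be computed in polynomial time such that, in probability and uniformly over $\mathcal F$,*
$$\min_{\varphi\ \text{isometry of }\mathbb T}\ \frac1n\sum_{i=1}^n\operatorname{dist}\big(\widehat X_i,\varphi(2\pi X_i/L)\big)^2\to0 .$$

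### 3.1 Lower bounds

Let $T_t$ be the following random tree. Two branches leave the root, each branch splits into three at rate $\beta$, and the tree is stopped at height $t$. On a given tree $T$, run the diffusion with kernel $g_s$ along the edges, from a uniform root. Let $I(T)$ be the mutual information between the root and the leaves.

**Proposition 3.2.** *Assume H1–2 and $n/n_\star\to\beta\in(0,\infty)$, and fix $t>0$. Let $\Gamma$ be a deterministic set of $o(n/\tau)$ times. Let $i$ be at distance at least $(t+1)\tau$ from $\Gamma$ and $6D$ from $\{1,n\}$.*

*Let $\mathcal L(x)=\sum_l\chi_lh_l(x)$ have a bounded number of terms, where the $h_l$ are uniformly bounded functions on $K$ and the $\chi_l$ are uniformly bounded functions of $(\mathcal P,X_\Gamma)$. If $0\le\mathcal L\le C_0$ and $N^{-1}\sum_x\mathcal L(x)\ge1$, then*
$$\liminf\mathbb E\,\mathcal L(X_i)\ge\mathbb E\Big(1-C_0\sqrt{2I(T_t)}\Big)_+ .$$

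The proof is in Sections 4.1 and 4.2. Since the statement holds along arbitrary sequences, it is uniform in $i$ and $\mathcal L$.

**Lemma 3.3.** *If $\beta<1$, then $\mathbb EI(T_t)\to0$ as $t\to\infty$.*

*Proof.* The uniform law on the circle of length $2\pi$ satisfies $\operatorname{Ent}(h^2)\le2\int|h'|^2$ [18]. This inequality tensorizes, so the heat flow on $\mathbb T$ contracts relative entropy by $e^{-2s}$ in time $s$ [2, Chapter 5].

By reversibility, the information carried by the leaves below an edge of length $s$ is therefore multiplied by at most $e^{-2s}$ on passing from the bottom of the edge to its top. At a vertex the subtrees are conditionally independent, so information is subadditive. Hence
$$I(T_t)\le\sum_{\text{leaves }v}e^{-2(t-s_v)}z(s_v),\qquad z(s)=\log g_s(0),$$
where $s_v$ is the length of the edge ending at $v$. The function $z$ is integrable on $(0,\infty)$ and vanishes at infinity. Splits at height $h$ have mean intensity $2\beta e^{2\beta h}$, so
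$$\mathbb EI(T_t)\le2z(t)+6\beta\int_0^te^{-2(1-\beta)(t-s)}z(s)\,ds\longrightarrow0.\qquad\square$$

*Proof of the lower bounds in Theorem 3.1.* Draw $f_\star$ as a uniform bijection from $K$ onto a fixed $\Delta$-separated set. The law of the observations given the walk then depends only on $\mathcal P$. By Jensen's inequality, it suffices to consider estimators with values in $[-2m,2m]$ that are functions of $\mathcal P$ and the disclosed positions.

Add $j$ to the disclosed times and take $\mathcal L(x)=(\widehat\Phi_{ij}-\Phi(x,X_j))^2/(2m)$. Proposition 3.2 applies to all but $o(n^2)$ pairs, and gives
$$\liminf\mathcal R_n\ge\mathbb E\Big(1-8m\sqrt{2I(T_t)}\Big)_+ .$$
Lemma 3.3 yields (i). For any finite $\beta$, the tree has no split with probability $e^{-2\beta t}$, and then $I(T_t)\le2z(t)$. A large fixed $t$ gives $\liminf\mathcal R_n>0$. $\square$

### 3.2 Upper bounds

For admissible $(i,j)$, let $\widetilde{\mathbb P}$ be the law under which the retained pieces and the two periods containing $i,j$ are independent and stationary.

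**Proposition 3.4.** *Assume H1–2 and $n/n_\star\to\beta\in(1,\infty]$. For each small enough $\delta$, there are $r,R=O(\log N)$ such that, for large $L$ and all admissible pairs,*
$$\widehat\Phi_{ij}=\Phi(X_i,X_j)+E_1+E_2,$$
*where*
$$\widetilde{\mathbb E}E_1^2\le C\delta,\qquad\widetilde{\mathbb E}[E_2\mid X_i,X_j]=0,\qquad\widetilde{\mathbb E}E_2^2\le C_\delta\,n_\star/n .$$
*Here $C$ does not depend on $\delta$. If $\beta=\infty$, one may take $r=\lceil2\log N\rceil$ and $R=2r$.*

The proof is in Section 4.3.

*Proof of the upper bounds in Theorem 3.1.* For small $\delta$, we have $\widetilde{\mathbb E}[\widehat\Phi_{ij}\Phi(X_i,X_j)]\ge m$, and $\widetilde{\mathbb E}\widehat\Phi_{ij}^2\le C_1$ for some constant $C_1$. The mean squared error of $(m/C_1)\widehat\Phi_{ij}$ is thus at most $2m-m^2/C_1$.

Clipping to $[-2m,2m]$ reduces the loss and makes it bounded. Decoupling and (1) then transfer the bound to the observations. Since $N\le n^2$ for large $L$, the running time is polynomial. This proves (ii).

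If $\beta=\infty$, the clipped statistic (2) has risk at most $C\delta+o(1)$. Letting $\delta\to0$ slowly gives $\mathcal R_n\to0$.

To recover the positions, let $\psi(z)=\sqrt2(\cos z_l,\sin z_l)_{l\le m}$ and $\psi_i=\psi(2\pi X_i/L)$, so that $\Phi(X_i,X_j)=\langle\psi_i,\psi_j\rangle$. Since $n\gg\tau$, the empirical law of the $2\pi X_i/L$ tends to the uniform law. In particular $n^{-1}\sum\psi_i\psi_i^{\mathsf T}\to I_{2m}$. By the Davis–Kahan theorem, the top $2m$ eigenvectors of the symmetrized estimate give vectors $\hat\psi_i$ with $n^{-1}\sum|\hat\psi_i-O\psi_i|^2\to0$ in probability, for some orthogonal $O$.

Choose $O'$ in a $1/n$-net of the orthogonal group to minimize $\sum\operatorname{dist}(O'\hat\psi_i,\psi(\mathbb T))^2$. By compactness, $O'O$ approaches the set of orthogonal maps sending $\psi(\mathbb T)$ into itself. These maps induce isometries of $\mathbb T$. Projecting $O'\hat\psi_i$ onto $\psi(\mathbb T)$ gives $\widehat X_i$. $\square$

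## 4 Proofs

### 4.1 A local limit theorem given the short loops

In Sections 4.1 and 4.2, let $b=\lfloor\tau/\log^2N\rfloor$ and $\Lambda=\tau/b\sim\log^2N$. Block $j$ consists of the times $jb+1,\dots,jb+b$.

We build the walk from independent variables $U_j=(z_j,\zeta_j^+,\zeta_j^-,s_j,e_j)$, whose components are also independent. Here $z_j$ is a sequence of $b-1$ steps of law $\mu$, the $\zeta_j^\pm$ are two more steps, and $s_j,e_j$ are uniform signs. The walk takes the steps $s_jz_j$ inside block $j$, then the step $s_j\zeta_j^{e_j}$ into block $j+1$. Let $\Delta_j$ be the sum of these $b$ steps.

Call junction $j$ *free* if blocks $j$ and $j+1$ visit disjoint sets for all eight values of $(s_j,e_j,s_{j+1})$. This property does not depend on the signs.

For $j<j'$, let $\mathcal H_{j,j'}$ be generated by:

- $U_j$ and $U_{j'}$;
- all $(z_h,\zeta_h^\pm)$ with $j<h<j'$;
- $(e_h,s_hs_{h+1})$ at every junction $h\in[j,j')$ that is not free.

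Two consecutive blocks are either known to be disjoint, or known up to translation and a common sign. So $\mathcal H_{j,j'}$ determines all closures within a block, or between consecutive blocks, of $[j,j']$.

**Lemma 4.1.** *Let $\nu$ be the conditional law on $K$ of $\Delta_0+\dots+\Delta_{l-1}$ given $\mathcal H_{0,l}$. Then $\mathbb E\|\nu-Q^{lb}(0,\cdot)\|_1\to0$, uniformly when $l/\Lambda$ stays in a compact subset of $(0,\infty)$.*

*Proof.* The free junctions cut the blocks $0,\dots,l$ into segments. Given $\mathcal H_{0,l}$, their displacements are independent. Except for the first and last segments, each displacement is uniform on four values $\pm v^+,\pm v^-$, according to the sign of the segment and the choice of its final step. At frequency $\omega=2\pi\xi/L$, such a segment contributes to $\hat\nu(\xi)$ the factor
$$F=\tfrac12\big(\cos\langle\omega,v^+\rangle+\cos\langle\omega,v^-\rangle\big).$$

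*Step 1: free junctions are frequent.* Let $A_1$ be the event that junctions $j-1$ and $j$ are free. Given $\eta_0>0$, we construct an event $A_0$, with probability bounded below, such that $\mathbb P(A_1^c\mid A_0)\le\eta_0$ for large $L$. If $a\to\infty$, a union bound and Lemma 2.2(d) show that the sure event works.

If $a$ is fixed, then $m\ge5$. Let $u_1,\dots,u_m$ be the basis vectors, and fix an index $\iota$ and a large integer $k_0$. Let $A_0$ require, at both junctions $h\in\{j-1,j\}$, that:

- the last $k_0$ steps of $z_h$ equal $u_1$;
- $\zeta_h^+=u_2$ and $\zeta_h^-=u_2+u_\iota$;
- the first $k_0$ steps of $z_{h+1}$ equal $u_3$.

These steps are allowed because $q(2)>0$. For any choice of signs, the two straight portions at a junction are disjoint, since their second coordinates differ.

Consider a pair of times on opposite sides of the junction, with $k\ge1$ unforced steps between them. If $k<k_0$, a closure requires one of the two unforced walks to travel a distance $k_0/3$ within $k_0$ steps. This has probability at most $C/k_0$, by Kolmogorov's inequality. For each $k\ge k_0$ there are at most $Ck$ pairs, and their total contribution is $Ck_0^{-1/2}+o(1)$ by Lemma 2.2(d). A large $k_0$ gives the claim.

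Junctions of even index are independent. Hence segment lengths have uniformly exponential tails.

*Step 2: a bound at all frequencies.* Put $y=\min(1,|\xi|^2/\Lambda)$, and choose $\iota$ with $|\omega_\iota|$ maximal. Let $F$ be the factor that block $j$ contributes when it is a segment by itself. We claim that
$$\mathbb E[1-F^2\mid A_0]\ge cy,\qquad\mathbb E[(1-F^2)^2\mid A_0]\le Cy^2,\tag{3}$$
with constants independent of $k_0$ once $L$ is large.

The second bound follows from $1-F^2\le\min(1,\langle\omega,v^+\rangle^2+\langle\omega,v^-\rangle^2)$ and the fourth moment assumption. For the first, suppose that $|\omega|_\infty\le\pi/2$. Then $1-F^2\ge\frac12\sin^2\langle\omega,v^+\rangle$, whose conditional mean is at least $\frac14(1-|\hat\mu(2\omega)|^{b/2})\ge cy$.

If $|\omega|_\infty>\pi/2$, use $F^2\le\cos^2(\langle\omega,\zeta_j^+-\zeta_j^-\rangle/2)$. When $a\to\infty$, the right side has mean $(1+\hat\mu(\omega)^2)/2\le1-c$. When $a$ is fixed, it is at most $1/2$ on $A_0$. This proves (3).

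For small $\eta_0$, (3) and the Cauchy–Schwarz inequality give $\mathbb E[(1-F^2)\mathbf 1_{A_1}]\ge cy$. Disjoint triples of blocks are independent, so
$$\mathbb E|\hat\nu(\xi)|^2\le\exp\big(-c\min(\Lambda,|\xi|^2)\big).\tag{4}$$

*Step 3: fixed frequencies.* Fix $\xi$ and put $V_j=\langle\omega,\Delta_j\rangle$. Then $\mathbb EV_j^2=2|\xi|^2/\Lambda$ and $\mathbb EV_j^4\le C/\Lambda^2$. With $v$ denoting the displacement of a segment,
$$\sum_{\text{segments}}\langle\omega,v\rangle^2=\sum_jV_j^2+2\sum_{j<j'}V_jV_{j'}\mathbf 1\{j,j'\text{ in the same segment}\}.$$
The signs $s_j$ are independent of the segmentation, so the terms of the last sum are orthogonal. Its second moment is at most $C\Lambda^{-2}\sum_{j<j'}e^{-c(j'-j)}\le C/\Lambda$. The left side is therefore $2l|\xi|^2/\Lambda+o(1)$ in $L^2$, and so is its conditional mean given $\mathcal H_{0,l}$.

The maximum of $|\langle\omega,v\rangle|$ over all segments and all signs is $O_{\mathbb P}(\Lambda^{-1/4}\log\Lambda)$. Expanding the cosines gives $\hat\nu(\xi)=e^{-l|\xi|^2/\Lambda}+o_{\mathbb P}(1)$.

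Finally, $\mathbb E\hat\nu(\xi)=\hat\mu(\omega)^{lb}$, so Plancherel's identity gives
$$\mathbb E\|\nu-Q^{lb}(0,\cdot)\|_1^2\le\sum_\xi\operatorname{Var}\hat\nu(\xi).$$
Each term tends to zero. The tail of the sum is controlled by (4), since $Ne^{-c\Lambda}\to0$. $\square$

### 4.2 Proof of Proposition 3.2

We may lengthen the trajectory so that $M=n/b$ is an integer. Put $p=\mathbb E\,\mathsf p_b(\Omega)$ and $\rho=Mp$. By Lemma 2.3, $p\asymp b^2/N$ and $\rho\Lambda\to\beta$. Two blocks *cross* if they share a site and are neither equal nor consecutive.

*Step 1: diagrams.* A *strand* of radius $H$ is the interval of blocks within distance $H$ of a central block. The two blocks just outside it are its *leaves*.

A *diagram* is built as follows. Start with the strand of radius $\lfloor t\Lambda\rfloor$ centred at the block containing $i$, and mark some of its noncentral blocks. To a mark at distance $h$ from the centre of a strand of radius $H$, attach a new strand of radius $H-h$, centred anywhere in the trajectory. Repeat with the new strands.

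Centres, marks and leaves are called *special*. Identifying each mark with the centre attached to it gives a rooted tree $T$ on the special blocks. Its edge lengths are differences of block indices divided by $\Lambda$. Write $k$ for the number of marks and $|T|$ for the number of blocks in the strands. The *shape* of a diagram is obtained by forgetting the locations of the new centres.

If blocks are marked independently with probability $\rho$, the tree converges in law to $T_t$. A shape with bounded $k$ then has probability
$$(1+o(1))\,\rho^ke^{-\rho|T|}.\tag{5}$$

Fix $\eta>0$. Call a shape regular if $k\le1/\eta$ and all its edges have length at least $\eta$. Irregular shapes have vanishing probability as $L\to\infty$ and then $\eta\to0$. Call a diagram regular if its shape is regular, and its strands avoid $\Gamma$ and lie at least $5D$ steps from each other and from $\{1,n\}$. Each regular shape has $(1+o(1))M^k$ regular diagrams. All estimates below are uniform over regular diagrams $\mathsf d$.

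Let $C_{\mathsf d}$ be the event that each mark crosses its attached centre. Let $B_{\mathsf d}\subset C_{\mathsf d}$ be the event that no other crossing involves a block of a strand. The events $B_{\mathsf d}$ are disjoint, since on $B_{\mathsf d}$ the diagram can be read from $\mathcal P$, starting at the root. Write $\mathbb P_{\mathsf d}=\mathbb P(\cdot\mid C_{\mathsf d})$.

*Step 2: comparison with the diffusion on $T$.* The *offset* of a mark is the difference between its starting point and that of its attached centre. Define three σ-fields:

- $\mathcal H_0$ is generated by the offsets and by the $\mathcal H_{j,j'}$ of all edges of $T$.
- $\mathcal H$ contains, in addition, the starting points of the leaves.
- $\mathcal G$ contains, in addition, $(X_{jb+1},U_j)$ for all blocks outside the strands.

We have $C_{\mathsf d}\in\mathcal H_0$. The sequence $(X_{jb+1},U_j)_j$ is Markov, so the strands have the same conditional law given $\mathcal G$ as given $\mathcal H$.

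On $B_{\mathsf d}$, the data $(\mathcal P,X_\Gamma)$ are determined by $\mathcal G$. Indeed, $\mathcal G$ gives the positions outside the strands, the short loops, and each prescribed crossing pair up to a common translation. So $\mathcal L$ agrees on $B_{\mathsf d}$ with a function $\mathcal L_{\mathsf d}$ that has the same properties and $\mathcal G$-measurable coefficients.

By decoupling, we may treat the strands, with their leaves, as independent and stationary. The root position and the offsets are then uniform, and independent of each other and of the $U_j$. The $k$ crossings involve $2k$ distinct blocks, so
$$\mathbb P(C_{\mathsf d})=(1+o(1))p^k.\tag{6}$$
Conditioning on $C_{\mathsf d}$ changes the law of these $U_j$ by a density at most $2(b^2/(Np))^k\le C$. Lemma 4.1 therefore remains valid under $\mathbb P_{\mathsf d}$. The offsets are $o_{\mathbb P}(L)$, being bounded by sums of two block diameters.

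Given $\mathcal H_0$, the root is uniform and the displacements along the edges are independent. Apply Lemmas 4.1 and 2.2(c). The conditional density of the positions of the vertices is within $o_{\mathbb P}(1)$, in $L^1$, of the product of heat kernels over the edges of $T$. Moreover, $X_i$ differs from the root position by an $\mathcal H_0$-measurable vector. Pinsker's inequality now gives
$$\mathbb E_{\mathsf d}\,\mathcal L_{\mathsf d}(X_i)\ge\Big(1-C_0\sqrt{2I(T)}\Big)_+-o(1).\tag{7}$$
It remains to show that forbidding other crossings does not spoil this bound.

*Step 3: nearby blocks.* Call a block *remote* if it is more than $D$ steps from all strands and leaves. We show that, with $\mathbb P_{\mathsf d}$-probability $1-o(1)$, no strand block has an unprescribed crossing with a nonremote block.

Extend each strand over the nonremote blocks around it. Decoupling still applies. Bound the indicator of each prescribed crossing by its number of closures. By (6), $\mathbb P_{\mathsf d}$ is then at most $C$ times the following law: choose a uniform time in each mark and each attached centre, glue the extended strands at these times, and run a stationary walk on the resulting tree.

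Let $b'=\lceil b/\log N\rceil$. With probability $1-o(1)$, all gluing times are at least $b'$ from the ends of their blocks. An unprescribed crossing then requires a closure between two times at tree distance at least $b'$. By Lemma 2.2(b), the probability of any such closure is at most $CD^2(\log N)^{3m/2}/N=o(1)$.

*Step 4: remote blocks.* Uniformly over deterministic sets $S$ with $|S|\le C\tau$,
$$\mathbb P(\text{the remote blocks avoid }S)=e^{-M\mathsf p_b(S)}+o(1).\tag{8}$$
To see this, note that $n|S|/N\le C$, so discarding $o(n)$ times changes the probability by $o(1)$. Discard the first $b'$ times of each block. Discard also enough blocks to form groups of duration about $D\log N$, separated by $D$ steps.

A trimmed block meets $S$ with probability $\mathsf p_b(S)+o(1/M)$. Two distinct trimmed blocks both meet it with probability at most $C(\log N)^{3m/2}\mathsf p_b(S)^2$. A group has $O(\log^5N)$ blocks, and $\mathsf p_b(S)\le C\tau^2/N$. Bonferroni's inequalities within groups, and decoupling between groups, give (8).

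Now let $S$ be the set of sites visited in the strands. Under $\mathbb P_{\mathsf d}$, take a conditionally independent copy of the strands given $\mathcal G$, and denote its variables by primes. We claim that
$$M\,\mathbb E_{\mathsf d}\big[\mathsf p_b(S)+\mathsf p_b(S')-\mathsf p_b(S\cup S')\big]\to0.\tag{9}$$

Let $\vartheta(x,S')\le1$ be the probability that a two-sided walk through $x$ meets $S'$ within $b$ steps. Its average over $x\in K$ is at most $Cb\tau/N=o(1)$. The bracket in (9) is the probability that an independent block meets both sets, so it is at most $(b/N)\sum_{x\in S}\vartheta(x,S')$. Thus the left side of (9) is at most
$$\frac C\tau\sum_{h\text{ in the strands}}\mathbb E_{\mathsf d}\,\vartheta(X_h,S').$$

Times within $\eta'\tau$ of a special block contribute $O(\eta')$. For any other time $h$, repeat Step 2 with its block added as a vertex of $T$. All the heat kernels involved are bounded above and below. So the law of $X_h$ given $\mathcal G$ is within $o_{\mathbb P}(1)$, in total variation, of a law with density at most $C(\eta')$. As $X_h$ and $S'$ are conditionally independent, $\mathbb E_{\mathsf d}\vartheta(X_h,S')\to0$. Letting $\eta'\to0$ proves (9).

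*Step 5: conclusion.* Let $E$ be the event that the remote blocks avoid $S$, and put $V=e^{-M\mathsf p_b(S)}$. For bounded $h$,
$$\mathbb E_{\mathsf d}\Big[\mathbb E_{\mathsf d}[h(X_i)(\mathbf 1_E-V)\mid\mathcal G]^2\Big]=\mathbb E_{\mathsf d}\big[h(X_i)h(X_i')(\mathbf 1_E-V)(\mathbf 1_{E'}-V')\big].$$
The law of the copy depends only on $\mathcal H$. Hence the remote blocks decouple from both copies together. Apply (8) to $S$, $S'$ and $S\cup S'$, and then (9). The right side tends to zero.

Applying this to each term of $\mathcal L_{\mathsf d}$, and using Step 3, we obtain
$$\mathbb E_{\mathsf d}[\mathcal L(X_i)\mathbf 1_{B_{\mathsf d}}]=\mathbb E_{\mathsf d}[\mathcal L_{\mathsf d}(X_i)V]+o(1).$$

Next, $\mathsf p_b(S)$ is at most the sum of the values of $\mathsf p_b$ on the $|T|$ blocks. Before conditioning, these values are i.i.d., with mean $p$, and bounded by $Cp$. The law of large numbers and the bounded density of Step 2 give $V\ge e^{-\rho|T|}-o_{\mathbb P}(1)$. Since $\mathcal L_{\mathsf d}\ge0$, (6) and (7) yield
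$$\mathbb E[\mathcal L(X_i)\mathbf 1_{B_{\mathsf d}}]\ge p^ke^{-\rho|T|}\Big\{\Big(1-C_0\sqrt{2I(T)}\Big)_+-o(1)\Big\}.$$
Summing over regular diagrams produces the weights (5). The function $I(T)$ is continuous in the positive edge lengths. Let $L\to\infty$, and then $\eta\to0$. $\square$

### 4.3 Proof of Proposition 3.4

We return to the notation of (2) and work under $\widetilde{\mathbb P}$. Take $r\asymp R\asymp\log N$, with constants chosen below. The retained pieces contain $M\sim n/b$ periods in total. By Lemma 2.3, $p\sim\alpha k^2/N$, so $r^3p\to0$. Constants $c,C$ may depend on $\delta$, but those in $O(\delta)$ and $O(\sqrt\delta)$ do not.

Let $\pi$ be the law of $\Omega$. Identify operators on the finite-dimensional space $L^2(\pi)$ with their kernels. Write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. Schur's test gives $\|G\|\le Cp$, and clearly $\|G\|_2^2\le p$.

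To piece $l$ attach the random operator
$$W_lx=R\sum_{s,t\in\text{piece }l}w(t-s)\,G(\cdot,\Omega_s)\,x(\Omega_t).$$
These operators are i.i.d. Let $F$ be the average of $W_{l_1}\cdots W_{l_r}$ over distinct indices. Then $\widehat\Phi_{ij}=(FG)(\Omega,\Omega')/(p\theta^r)$. Write $W_l=A+Z_l$, with $A=\mathbb EW_l$.

*Step 1: the mean.* Give $K$ the uniform law. Let $J^*x(y)$ be the mean of $x(\Omega)$ given that the walk generating $\Omega$ starts at $y$. By reversibility, conditioning on its endpoint gives the same function. Let $J$ be the adjoint of $J^*$. The Markov property gives
$$A=GJBJ^*,\qquad B=R\sum_{s,t\in\text{one piece}}w(t-s)\,Q^{|t-s|b-k+1}.$$

Both $B$ and $J^*GJ$ commute with translations. Denote their eigenvalues on $\phi_\xi$ by $\hat B(\xi)$ and $\hat G(\xi)$. Then $\hat G(0)=0$ and $|\hat G(\xi)|\le p$. By lattice symmetry,
$$\theta=\hat G(\xi)\hat B(\xi),\qquad|\xi|=1,\tag{10}$$
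does not depend on the unit vector $\xi$.

For $|\xi|=1$, $GJ\phi_\xi(\Omega)$ is the mean of $\phi_\xi(y)\mathbf 1\{\Omega\cap\Omega''\ne\emptyset\}$, over an independent range $\Omega''$ with starting point $y$. Given the increments of the two walks, they meet with probability at most $k^2/N$. When they meet, the distance from $y$ to $X_i$ is at most the sum of the diameters of the two periods. These diameters are $O(L\sqrt\delta)$ in $L^2$, by Doob's inequality. With Lemma 2.3, this gives
$$GJ\phi_\xi(\Omega)/p=\phi_\xi(X_i)+O(\sqrt\delta)\quad\text{in }L^2,\tag{11}$$
and the left side is bounded independently of $\delta$. In particular $\hat G(\xi)=(1+O(\sqrt\delta))p$.

By Lemma 2.2(a), $\hat B(\xi)=(1+O(\delta))M/\delta$ for $|\xi|=1$, and $|\hat B(\xi)|\le(2/3+O(\delta))M/\delta$ for $|\xi|>1$. Put $\gamma^2=pR\sum_{s,t\in\text{one piece}}w(t-s)^2$. Since $Mp/\delta=(1+O(\delta))n/n_\star$,
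$$\theta=(1+O(\sqrt\delta))\frac n{n_\star},\qquad\gamma^2=(1+O(\delta))\frac n{n_\star}.\tag{12}$$

For small $\delta$, all eigenvalues of $J^*GJB$ with $|\xi|\ne1$ have modulus at most $3\theta/4$. Also $\|B\|_2\le CM$, by Lemma 2.2(b). The identity $A^h=GJB(J^*GJB)^{h-1}J^*$ therefore gives
$$\|A^h\|_2\le C\theta^h\qquad(h\ge1).\tag{13}$$
It also shows that, up to an error of Hilbert–Schmidt norm $C(3/4)^r$,
$$\frac{A^rG}{p\theta^r}=\sum_{|\xi|=1}\frac{GJ\phi_\xi\otimes\overline{GJ\phi_\xi}}{p\,\hat G(\xi)} .$$
By (11), the value of this kernel at $(\Omega,\Omega')$ is $\Phi(X_i,X_j)+O(\sqrt\delta)$ in $L^2$. This gives the bound on $E_1$.

The remainder $E_2=((F-A^r)G)(\Omega,\Omega')/(p\theta^r)$ is centred given the two periods. We now bound its variance.

*Step 2: the noise of one piece.* For positive semidefinite $\Sigma$, define
$$\mathcal T\Sigma=R^{-1}\mathbb E[Z_1\Sigma Z_1^*],\qquad v^2=\sup_{\|H\|_2=1}R^{-1}\operatorname{Var}\langle H,W_1\rangle .$$
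Taking $H$ of rank one shows that $\|\mathcal T\Sigma\|\le v^2\operatorname{tr}\Sigma$. We claim that
$$v^2\le Cp\gamma^2,\qquad\operatorname{tr}\mathcal T\Sigma\le\gamma^2\big\{(1+C\sqrt p)\operatorname{tr}\Sigma+C\|\Sigma\|_2\big\}.\tag{14}$$

Successive ranges are separated by at least $\delta^2\tau/2$ steps. By Lemma 2.2(b), any four or fewer distinct $\Omega_s$ have joint density at most $C$ with respect to the product law. For two distant pairs $(s,t)$ and $(s',t')$, the joint density differs from the product of the two pair densities by at most $Ce^{-c|s-s'|}$.

Since $\langle H,W_1\rangle=R\sum w(t-s)(GH)(\Omega_s,\Omega_t)$, it follows that $v^2\le CM\|G\|^2\le Cp\gamma^2$.

Next, $\operatorname{tr}\mathcal T\Sigma$ is the sum, with weights $Rw(t-s)w(t'-s')$, of
$$\mathbb E\big[G^2(\Omega_s,\Omega_{s'})\,\Sigma(\Omega_t,\Omega_{t'})\big]$$
minus the same expectation with the two pairs independent. Here $G^2$ is the operator square. It satisfies $G^2(S,S)\le Cp$ and $\|G^2\|_2\le Cp^{3/2}$. There are four cases.

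- If $s=s'$ and $t=t'$, the first factor depends only on the increments of period $s$, which are independent of $\Omega_t$. The expectation is at most $p\operatorname{tr}\Sigma$. These terms contribute at most $\gamma^2\operatorname{tr}\Sigma$.
- If $s=s'$ and $t\ne t'$, the expectation is at most $Cp\|\Sigma\|_2$.
- If $s\ne s'$ and $t=t'$, the three indices are distinct, and the expectation is at most $Cp^{3/2}\operatorname{tr}\Sigma$.
- The remaining expectations, and those with independent pairs, are at most $Cp^{3/2}\|\Sigma\|_2$ in modulus, by Cauchy–Schwarz. For distant pairs, the difference gains a factor $e^{-c|s-s'|}$.

Summing, with $Mp\le C\gamma^2$, proves (14).

*Step 3: a one-step inequality.* For a word $\mathbf w$ in the letters $A,Z$, with $d$ letters $Z$, let $F_{\mathbf w}$ be the corresponding product, averaged over the assignments of distinct pieces to the letters $Z$. Then $F$ is the sum of the $F_{\mathbf w}$ over words of length $r$. Put $\Sigma_\emptyset=G^2/p^2$ and
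$$\Sigma_{\mathbf w}=\frac{(R)_d}{R^d}\,\mathbb E[F_{\mathbf w}\Sigma_\emptyset F_{\mathbf w}^*].$$
Clearly $\Sigma_{A\mathbf w}=A\Sigma_{\mathbf w}A^*$.

**Lemma 4.2.** *If $\mathbf w$ has $d<R$ letters $Z$, then*
$$\Sigma_{Z\mathbf w}\preceq(d+1)\,\mathcal T\Sigma_{\mathbf w},\qquad\operatorname{tr}\Sigma_{Z\mathbf w}\le\operatorname{tr}\mathcal T\Sigma_{\mathbf w}+d\,v^2\operatorname{tr}\Sigma_{\mathbf w}.$$

*Proof.* Work in an orthonormal basis. By linearity, we may replace $\Sigma_\emptyset$ by $xx^{\mathsf T}$. Diagonalizing the covariance of $Z_1$, write $Z_l=\sqrt R\sum_\iota\zeta_{l\iota}A_\iota$. The $\zeta_{l\iota}$ are centred, orthonormal, and independent across $l$. Then
$$\mathcal T\Sigma=\sum_\iota A_\iota\Sigma A_\iota^{\mathsf T},\qquad\Big\|\sum_\iota c_\iota A_\iota\Big\|_2^2\le v^2\sum_\iota c_\iota^2 .$$

Substitute $A_{\iota_1},\dots,A_{\iota_d}$ for the letters $Z$ of $\mathbf w$ in all $d!$ orders, apply each product to $x$, and let $y(\iota_1,\dots,\iota_d)$ be the sum. Products of the $\zeta_{l\iota}$ over distinct pieces are orthonormal, so $\Sigma_{\mathbf w}=(d!)^{-1}\sum_{\boldsymbol\iota}y(\boldsymbol\iota)y(\boldsymbol\iota)^{\mathsf T}$. The vectors attached to $Z\mathbf w$ are
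$$y'(\iota_0,\dots,\iota_d)=\sum_{h=0}^dA_{\iota_h}\,y\big((\iota_{h'})_{h'\ne h}\big).$$

In $\Sigma_{Z\mathbf w}$, the $d+1$ diagonal terms add up to $\mathcal T\Sigma_{\mathbf w}$. Cauchy–Schwarz gives the first claim.

For the $d(d+1)$ cross terms, fix all indices but two. For any vectors $y_\iota$, put $H_f=\sum_\iota y_\iota(f)A_\iota$, where $e,f,f'$ denote coordinates. Then
$$\sum_{\iota,\iota'}\langle A_\iota y_{\iota'},A_{\iota'}y_\iota\rangle=\sum_{e,f,f'}H_{f'}(e,f)H_f(e,f')\le\sum_f\|H_f\|_2^2\le v^2\sum_\iota|y_\iota|^2 .$$
The cross terms thus have total trace at most $\frac{d(d+1)}{(d+1)!}\,v^2\,d!\operatorname{tr}\Sigma_{\mathbf w}$, which is the second claim. $\square$

*Step 4: summing the words.* Fix $\mathbf w$ and put $t_j=\gamma^{-2j}\operatorname{tr}\Sigma_{Z^j\mathbf w}$, for words of length at most $r$. Lemma 4.2 and (14) give
$$t_1\le Ct_0,\qquad\|\Sigma_{Z^j\mathbf w}\|\le C(d+j)\,p\,\gamma^{2j}t_{j-1}.$$
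Using $\|\Sigma\|_2^2\le\|\Sigma\|\operatorname{tr}\Sigma$ in (14), we get $t_{j+1}\le(1+C\sqrt{rp})\max(t_j,t_{j-1})$ for $j\ge1$. Since $r^3p\to0$, it follows that, for $j\ge1$,
$$\operatorname{tr}\Sigma_{Z^j\mathbf w}\le C\gamma^{2j}\operatorname{tr}\Sigma_{\mathbf w},\qquad\|\Sigma_{Z^j\mathbf w}\|\le C(d+j)\,p\,\gamma^{2j}\operatorname{tr}\Sigma_{\mathbf w}.\tag{15}$$
By (13), $\operatorname{tr}\Sigma_{A^h\mathbf w}\le C\theta^{2h}\|\Sigma_{\mathbf w}\|$ for $h\ge1$. Initially, $\|\Sigma_\emptyset\|\le C$ and $\operatorname{tr}\Sigma_\emptyset\le1/p$.

By (12) and $\beta>1$, we can take $\delta$ small and $R/r$ a large constant so that
$$\varrho^2=\frac{\gamma^2}{\theta^2(1-r/R)}$$
stays bounded away from $1$ from below. This is where the threshold enters. Choose $r\asymp\log N$ with $\varrho^{2(r-1)}\le p$. When $\beta=\infty$, the values in the statement suffice.

Let $\mathcal N(\mathbf w)=(\mathbb E\|F_{\mathbf w}G\|_2^2)^{1/2}/(p\theta^r)$. Since $R^d/(R)_d\le(1-r/R)^{-d}$, (15) gives $\mathcal N(Z^r)\le C\varrho^r/\sqrt p\le C\varrho$.

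Every other word of length $r$ has the form $Z^{j_0}A^{k_1}Z^{j_1}\cdots A^{k_h}Z^{j_h}$, with $h\ge1$ and all exponents positive except possibly $j_0$ and $j_h$. Applying the preceding bounds from right to left gives
$$\mathcal N(\mathbf w)\le C\sqrt{j_h+1}\,(Crp)^{(h-1)/2}\,\varrho^{j_0+\dots+j_h}.$$
Given $h$ and the $j$'s, there are at most $r^{h-1}$ choices of the $k$'s. Since $r^3p\to0$, summing the geometric series gives $\sum_{\mathbf w\ne A^r}\mathcal N(\mathbf w)\le C\varrho$.

Finally, $\Omega$, $\Omega'$ and $F$ are independent. Hence $\mathbb EE_2^2\le C\varrho^2\le Cn_\star/n$. $\square$

## A Random walk estimates

*Proof of Lemma 2.2.* By H1, the normalizing constant of $\mu$ is of order $a^m$, its fourth moment is $O(a^4)$, and $\max Q\le Ca^{-m}$.

If $a<\sqrt m$, then $\mu$ dominates a constant multiple of the uniform law on $\{0,\pm u_1,\dots,\pm u_m\}$. Otherwise it dominates a constant multiple of the uniform law on the lattice cube of half-side $\lfloor a/\sqrt m\rfloor$. The explicit characteristic functions of these laws give the first part of (a). The second follows from
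$$\hat\mu(2\pi\xi/L)=1-|\xi|^2/\tau+O(|\xi|^4/\tau^2).$$

Fourier inversion gives $NQ^k(x,y)=\sum_\xi\hat\mu(2\pi\xi/L)^k\phi_\xi(y-x)$. Terms with $|\xi|^2\le\tau$ are bounded by $e^{-ck|\xi|^2/\tau}$. By Parseval's identity, $\sum_\xi\hat\mu(2\pi\xi/L)^2\le CNa^{-m}\le C\tau^{m/2}$. So for $k\ge2$ the other terms contribute at most $Ce^{-ck}\tau^{m/2}$. With the bound on $\max Q$, this proves (b) and (c).

By (b), the sum in (d) is $O(\tau^2\log N/N)$ if $m\le4$. If $m\ge5$, it is $O(\tau^2/N+a^{-m}k_0^{-1/2})$. $\square$

*Proof of Lemma 2.3.* For independent ranges, $N\mathsf p_k(\Omega)=\mathbb E[\,|\Omega-\Omega'|\mid\Omega]$, where $\Omega-\Omega'$ is the set of differences. Among the $k^2$ differences $X_s-X'_t$, the expected number of coinciding pairs is at most $4k^2\sum_{h=1}^{2k}h\max Q^h$. If $a\to\infty$, this is $o(k^2)$ by Lemma 2.2(d), and the result follows.

Let $a$ be fixed. On $\mathbb Z^m$, let $F(k,k')$ be the expected size of the difference set of two independent ranges of lengths $k$ and $k'$. It is subadditive in each variable, so $F(k,k')/(kk')$ converges to its infimum as $k,k'\to\infty$. By the last exit decomposition,
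$$F(k,k')/k'\to\mathbb E\operatorname{cap}\{S_1,\dots,S_k\}\qquad(k'\to\infty).$$
So $\alpha$ exists and equals this infimum. The expected number of coinciding pairs is $O(k^2)$, and Cauchy–Schwarz gives $\alpha>0$.

Projection onto $K$ reduces $F(k,k)$ by at most $4k^2\sum_{h\le2k}h\,\mathbb P(S_h\in L\mathbb Z^m\setminus\{0\})$. Each term of this sum tends to zero, and Lemma 2.2(d) controls its tail. Hence the mean of $N\mathsf p_k(\Omega)/k^2$ tends to $\alpha$.

Finally, cut the walk generating $\Omega$ into portions of a large fixed length. Subadditivity bounds $N\mathsf p_k(\Omega)/k^2$, up to $o(1)$, by an average of bounded i.i.d. variables whose mean is arbitrarily close to $\alpha$. So its positive deviations from $\alpha$ vanish in $L^1$. With the convergence of the mean, this gives convergence in $L^1$. $\square$
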